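\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\hfill\rule{1.5ex}{1.5ex}\par\smallskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sampling Design for Small-Step LMS on Graphs:\\
Worst-Case Limits of Efficient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well the sampling probabilities of the least mean squares (LMS) algorithm on graphs can be designed in polynomial time. We study the non-convex problem of Di Lorenzo, Banelli, Isufi, Barbarossa, and Leus, which minimizes the small step-size mean-square deviation (MSD) under constraints on the sampling and learning rates. Let $K$ be the bandwidth and $\rho$ the ratio of the largest to the smallest noise variance. A generalized eigenvalue design is within a factor $\min\{\rho,K\}$ of the optimum. Assuming ${\rm NP}\not\subseteq{\rm BPP}$, we prove that this is essentially the best worst-case guarantee: no polynomial-time method attains $\rho-\eps$ for any fixed $\rho$, or $K^{1-\eps}$ in general. We then let the designer retune the step-size, and measure a design by the product of MSD, sampling rate, and learning time. Under the same assumption, no polynomial-time method can always improve on uniform sampling by a fixed percentage, even on instances where a design better by any prescribed constant factor exists. The hard instances use the lowest $K$ Laplacian frequencies of dense weighted graphs, with two noise levels and every node available for sampling.
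\end{abstract}

\section{Introduction}

Measurements from sensor, power, and biological networks are often modeled as signals over graphs, and graph signal processing studies them through the eigenvectors of the Laplacian \cite{shuman}. A signal spanned by a few eigenvectors can be recovered from a few vertices \cite{chen,tsitsvero}. The choice of these vertices matters, and designed sampling can be considerably better than uniform sampling \cite{limits}.

For streaming data, an LMS algorithm on graphs was introduced in \cite{lms}, and Kalman filtering was studied in \cite{isufi}. Our starting point is \cite{source}, where each node is sampled at each instant with its own probability. That work computes the MSD and the learning rate for small step-sizes, and asks for the probabilities that best balance these two quantities against the sampling rate. For recursive least squares (RLS), the design problem is convex. For LMS it is not, and \cite{source} proposes a tractable upper bound on the MSD together with a local optimization method. The two give similar results in the reported experiment. This leaves open whether they, or any other efficient method, come close to the true optimum.

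Several related problems are known to be hard. They include sensor selection for Kalman filtering \cite{ye}, A- and E-optimal design under partition constraints \cite{bansal}, and the search for smallest graphical designs \cite{babecki}. These are discrete selection problems. Probabilistic sampling has no integrality constraint, which is one of its attractions. We are not aware of an earlier approximation guarantee or hardness result for the LMS problems of \cite{source}.

Our contributions are the following. They concern time-invariant probabilities, a step-size common to all nodes, and the first-order performance expressions of \cite{source}. The negative results are worst-case statements and assume ${\rm NP}\not\subseteq{\rm BPP}$.
\begin{enumerate}
\item Without a constraint on the learning rate, a greedy algorithm minimizes the MSD exactly (Theorem~\ref{th:basis}). With the constraint, a generalized eigenvalue design loses at most a factor $\min\{\rho,K\}$ (Theorem~\ref{th:alg}). Minimizing the upper bound of \cite{source} can lose a factor $\rho$ already for $K=2$.
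\item The factors $\rho-\eps$ and $K^{1-\eps}$ cannot be guaranteed in polynomial time, even for low-pass signals with two noise levels and all nodes available (Theorem~\ref{th:tight} and Corollary~\ref{cor}). If some nodes are unavailable, this remains true when both rate constraints may be violated by any fixed power of $K$.
\item When the step-size may be retuned, it is hard to improve on uniform sampling by any fixed percentage, even if a design better by almost $(\rho+1)/2$ exists (Theorem~\ref{th:uniform}). Here $\rho$ is any constant, the signals are low-pass, and all nodes are available.
\end{enumerate}

The proofs connect the MSD with sparse solutions of linear equations, whose hardness has a long history \cite{natarajan,amaldi,foster}. Polynomial hardness factors have recently been obtained for related lattice problems, see, e.g., \cite{hair}. We need a numerically stable statement over the reals (Lemma~\ref{lem:cert}). We prove it in full, but use it only as a tool and claim no priority for it. Its proof combines the signed assignments and recursion of \cite{dkrs}, composition in the style of \cite{dr}, and the expanders of \cite{kt}.

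Section II recalls the model. Section III describes what can be achieved efficiently, and Section IV states the limits. Section V gives an example, and Section VI concludes. The proofs are in the appendices.

\section{Background on LMS Estimation of Graph Signals}

Consider a connected undirected graph with $N$ nodes and rational weights. Let $U\in\R^{N\times K}$ collect orthonormal Laplacian eigenvectors for a set of $K$ frequencies, and let $u_i^T$ be its $i$-th row. We call the instance \emph{low-pass} if these are the $K$ lowest frequencies. The unknown signal lies in the range of $U$.

At each time $n$, node $i$ is sampled independently with probability $p_i\le p_i^{\max}$. Its reading $y_i[n]$ contains independent zero-mean noise of variance $\sigma_i^2$. We normalize the variances so that $1\le\sigma_i^2\le\rho$. If $D[n]$ is the diagonal indicator matrix of the sampled nodes, the LMS recursion is
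\begin{equation}
\widehat x[n+1]=\widehat x[n]+\mu\,UU^TD[n]\big(y[n]-\widehat x[n]\big).
\end{equation}
Define $H(p)=\sum_ip_iu_iu_i^T$, $H_v(p)=\sum_ip_i\sigma_i^2u_iu_i^T$, and
\begin{equation}
f(p)=\Tr\big[H(p)^{-1}H_v(p)\big],\qquad \lambda(p)=\lambda_{\min}\big(H(p)\big).
\end{equation}
A \emph{design} is a vector $p$ with $0\le p\le p^{\max}$ and $\lambda(p)>0$. By \cite[Theorem 1]{source}, the steady-state MSD is $\frac\mu2f(p)+O(\mu^2)$, and the transient contracts by approximately $1-2\mu\lambda(p)$ per iteration.

\smallskip
\textit{Assumption 1 (First-order model):} As in the design problems of \cite{source}, the MSD is taken to be $\frac\mu2f(p)$, and the learning rate to be $2\mu\lambda(p)$.
\smallskip

For a given step-size, the two problems of \cite[Sec.~III-C]{source} become
\begin{align}
&\min_p\ \one^Tp\quad\text{s.t.}\quad \lambda(p)\ge\bar\lambda,\quad f(p)\le\bar f,\quad 0\le p\le p^{\max},\label{P1}\\
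&\min_p\ f(p)\quad\text{s.t.}\quad \lambda(p)\ge\bar\lambda,\quad \one^Tp\le P,\quad 0\le p\le p^{\max},\label{P2}
\end{align}
with $\bar\lambda>0$. Our reductions are randomized, so their algorithmic consequences use the following standard hypothesis.

\smallskip
\textit{Assumption 2 (Complexity):} Satisfiability of 3-CNF formulas cannot be decided in randomized polynomial time, i.e., ${\rm NP}\not\subseteq{\rm BPP}$.

\section{Efficient Sampling Strategies}

\subsection{Mean-Square Performance}

Let $\tau_i(p)=p_iu_i^TH(p)^{-1}u_i$ be the \emph{leverage} of node $i$. The leverages lie in $[0,1]$ and sum to $K$. Hence
\begin{equation}\label{range}
f(p)=\sum_i\sigma_i^2\tau_i(p),\qquad K\le f(p)\le\rho K.
\end{equation}
Call a set $\mathcal S$ of $K$ nodes a \emph{basis} if the corresponding submatrix $U_{\mathcal S}$ is invertible and $p_i^{\max}>0$ on $\mathcal S$. The classical description of leverages as determinantal marginals \cite{lyons} gives the next result.

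\begin{theorem}\label{th:basis}
For every design, $f(p)$ is the mean of $\sum_{i\in\mathcal S}\sigma_i^2$ over a random basis drawn with probability proportional to $\det(U_{\mathcal S})^2\prod_{i\in\mathcal S}p_i$. The minimum of $f$ over all designs is the smallest total variance of a basis. Such a basis is found by scanning the available nodes in order of increasing variance and keeping each node that increases the rank.
\end{theorem}
\begin{pf}See Appendix A.\end{pf}

Any difficulty in (\ref{P2}) is therefore caused by the constraint on the learning rate.

\subsection{Uniform Sampling}

We introduce
\begin{equation}
\theta(p)=\frac{N\lambda(p)}{\one^Tp},\qquad \Phi(p)=\frac{f(p)}{\theta(p)}.
\end{equation}
The first quantity is the learning rate relative to that of uniform sampling at the same sampling rate. The second summarizes the whole tradeoff, since under Assumption 1
\begin{equation}
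\frac{\text{MSD}\times\text{sampling rate}}{\text{learning rate}}=\frac N4\,\Phi(p).
\end{equation}
Neither quantity depends on $\mu$ or on the scale of $p$.

In a low-pass instance the band contains the constant signal, whose Rayleigh quotient is $\one^Tp/N$. Thus $\theta(p)\le1$, with equality for uniform sampling. If also $p^{\max}=\one$, then (\ref{range}) shows that uniform sampling is within a factor $\rho$ of the optimum, both for (\ref{P2}) and for $\Phi$. It obtains this guarantee without using the graph or the noise variances.

\subsection{A Generalized Eigenvalue Strategy}

When $\rho>K$, a better guarantee is available. Consider
\begin{equation}\label{gevp}
\min_{p,t}\ t\quad\text{s.t.}\quad H_v(p)\preceq tH(p),\quad p\text{ feasible for (\ref{P2})}.
\end{equation}
For fixed $t$, these are linear matrix inequalities. Problem (\ref{gevp}) is therefore quasi-convex and can be solved, to a prescribed numerical tolerance, by bisection on $t\in[1,\rho]$ or by the method of \cite{boyd}.

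\begin{theorem}\label{th:alg}
Suppose that (\ref{P2}) is feasible, with optimal value $f^*$. Every solution $\widehat p$ of (\ref{gevp}) satisfies
\begin{equation}
f(\widehat p)\le\frac{\rho K}{\rho+K-1}\,f^*\le\min\{\rho,K\}\,f^*.
\end{equation}
\end{theorem}
\begin{pf}See Appendix A.\end{pf}

\section{Limits of Optimal Sampling}

A \emph{two-level instance} is a low-pass instance on a complete graph with weights in $[3/4,5/4]$, in which each node is either \emph{quiet}, with variance $1$, or \emph{noisy}, with variance $\rho$. If $\ell(p)$ denotes the total leverage of the noisy nodes, then
\begin{equation}\label{twolevel}
f(p)=K+(\rho-1)\,\ell(p).
\end{equation}

\subsection{Prescribed Sampling and Learning Rates}

The first result shows that it is hard to distinguish the two ends of the range in (\ref{range}).

\begin{theorem}\label{th:tight}
Fix $\eps\in(0,1/2)$ and $C\ge1$. A randomized polynomial-time algorithm maps each 3-CNF formula to a two-level instance, with $K$ at least the length of the formula, and to a set $\mathcal Z$ of noisy nodes. With probability at least $0.9$, the following holds for all $1\le\rho\le K^{1-\eps}$.
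\begin{enumerate}
\item If the formula is satisfiable, some design $p$ vanishes on $\mathcal Z$ and has $\one^Tp=1$, $\theta(p)=1$, and $f(p)\le(1+\eps)K$.
\item If it is unsatisfiable, then $f(p)\ge(1-\eps)\rho K$ for every design with $\theta(p)\ge1-\eps/15$. The same bound holds for every design that vanishes on $\mathcal Z$ and has $\theta(p)\ge K^{-C}$.
\end{enumerate}
\end{theorem}
\begin{pf}See Appendices B and C.\end{pf}

\begin{corollary}\label{cor}
Let Assumption 2 hold, and fix $\eps>0$ and $C\ge1$. The following statements hold already for two-level instances.
\begin{enumerate}
\item For $p^{\max}=\one$ and any fixed $\rho>1$, no randomized polynomial-time algorithm approximates (\ref{P2}) within $\rho-\eps$. If $\rho$ is part of the input, none approximates it within $K^{1-\eps}$.
\item For $p^{\max}\in\{0,1\}^N$, both conclusions persist if the output is only required to satisfy $\one^Tp\le K^CP$ and $\lambda(p)\ge K^{-C}\bar\lambda$.
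\item For $p^{\max}\in\{0,1\}^N$, no such algorithm approximates (\ref{P1}) within $K^C$, even if it may exceed $\bar f$ by the factors in part 1.
\end{enumerate}
\end{corollary}
\begin{pf}
Apply Theorem~\ref{th:tight} with a sufficiently small accuracy parameter and with $2C$ in place of $C$. Set $P=1$ and $\bar\lambda=1/N$, and let $\bar f$ be the bound for satisfiable formulas. Use the given constant $\rho$, or $\rho=\lfloor K^{1-\eps/2}\rfloor$. For parts 2 and 3, set $p_i^{\max}=0$ on $\mathcal Z$. On a satisfiable formula, any of the excluded algorithms would return a design that cannot exist for an unsatisfiable one. Its properties can be checked by rational linear algebra, which would decide satisfiability.
\end{pf}

The mechanism is as follows. The quiet nodes observe all but one direction of the signal space. The missing direction can be learned by combining noisy readings whose other components cancel. If a short cancellation exists, a few noisy nodes suffice. Otherwise, a design that learns this direction fast enough must give almost all the leverage to noisy nodes.

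\subsection{Retuning the Step-Size}

When all nodes are available, a designer might accept a smaller $\theta(p)$ and compensate with a larger step-size. The figure of merit $\Phi$ accounts for all such exchanges.

\begin{theorem}\label{th:uniform}
Fix $\rho>1$ and $\eps\in(0,1/2)$. A randomized polynomial-time algorithm maps each 3-CNF formula to a two-level instance with $p^{\max}=\one$. With probability at least $0.9$, the following holds.
\begin{enumerate}
\item If the formula is satisfiable, some design has $\displaystyle\Phi(p)\le\frac{2(1+\eps)}{\rho+1}\,\Phi(\one)$.
\item If it is unsatisfiable, every design has $\Phi(p)>(1-\eps)\,\Phi(\one)$.
\end{enumerate}
\end{theorem}
\begin{pf}See Appendices B and D.\end{pf}

For example, suppose we are promised that some design makes $\Phi$ a thousand times smaller than uniform sampling does. Under Assumption 2, no polynomial-time method can always find a design that is one percent better than uniform sampling.

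The additional ingredient is a random frame on which $\ell(p)$ is bounded below by a linear function of $\theta(p)$, simultaneously for all designs (Lemma~\ref{lem:frame}). Uniform sampling nearly attains this bound, so slower learning brings no appreciable gain in $\Phi$.

\section{An Analytical Example}

We compare (\ref{gevp}) with the strategy of \cite{source} that minimizes $\Tr H_v(p)/\lambda(p)$. Let $K=2$, and let the rows of $U$ be
\[
(a,b),\quad(-a,b),\quad(b,-b),\quad(-b,-b),\quad(0,c),\quad(0,-c),
\]
where $2a^2+2b^2=4b^2+2c^2=1$ and $0<b^2<1/(4\rho)$. The columns are the second and third Laplacian eigenvectors of a graph, by (\ref{laplacian}) below. Nodes 1 and 2 have variance $1$, and the others have variance $\rho$. Take $p^{\max}=(1,1,1,1,0,0)$, $P=1$, and $\bar\lambda=b^2$.

Since $H_{22}(p)=b^2\one^Tp$, every feasible design has $\one^Tp=1$ and $\lambda(p)=b^2$. The upper bound is then proportional to $\frac12(p_1+p_2)+2\rho b^2(p_3+p_4)$. It is minimized by $p_3=p_4=1/2$, which gives $f=2\rho$. Problem (\ref{gevp}) selects $p_1=p_2=1/2$, which gives the optimal value $f=2$.

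\section{Conclusions}

Under Assumptions 1 and 2, the best polynomial-time guarantee for the minimum-MSD design is $\rho$ for fixed $\rho$, and has exponent one in $K$ in general. For low-pass signals with all nodes available, uniform sampling already attains the factor $\rho$. Retuning the step-size does not make it easy to improve on uniform sampling. This separates LMS from RLS, whose design problem in \cite{source} is convex.

The results do not exclude good performance on particular networks, and they do not cover bounded-degree graphs. For $\Phi$ on low-pass instances with all nodes available, we have located the approximation threshold only between $(\rho+1)/2$ and $\rho$.

\appendices

\section{Proofs of Theorems 1 and 2}

The Cauchy--Binet formula gives $\det H(p)=\sum_{\mathcal S}\det(U_{\mathcal S})^2\prod_{i\in\mathcal S}p_i$. Thus $\tau_i=p_i\,\partial_{p_i}\log\det H(p)$ is the probability that the random basis contains $i$, and (\ref{range}) gives the first claim. A mean is at least the minimum, and a design supported on a minimizing basis attains it. The last claim of Theorem~\ref{th:basis} is the greedy algorithm for matroids.

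For Theorem~\ref{th:alg}, the eigenvalues of $H(p)^{-1}H_v(p)$ lie in $[1,\rho]$, and (\ref{gevp}) minimizes the largest one. If $t^*$ is its optimal value, then $f(\widehat p)\le Kt^*$ and $f^*\ge t^*+K-1$. The ratio of these bounds is nondecreasing in $t^*\le\rho$.

\section{Tools for the Reductions}

Formulas are padded to be sufficiently long. The word ``polynomial'' refers to their length, with exponents that may depend on the fixed parameters. We write $e_a$ for a standard basis vector.

\subsection{From Vectors to Graphs}

We specify an instance by a list of integer vectors spanning $\R^{K-1}$. Each listed vector $w$ creates two nodes, labeled $w$ and $-w$. Let $w_1,\dots,w_N$ be all the labels. Let $\Pi$ be the orthogonal projector onto the signals $(w_i^Ts)_{i\le N}$, $s\in\R^{K-1}$. It is rational, and $\Pi\one=0$. Off-diagonal entries of a projector have modulus at most $1/2$. Therefore
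\begin{equation}\label{laplacian}
NI-\one\one^T-\tfrac12\Pi
\end{equation}
is a Laplacian with weights in $[3/4,5/4]$. Its eigenvalues are $0$, $N-\frac12$ on the range of $\Pi$, and $N$. The lowest $K$ frequencies span the signals $(s_0+w_i^Ts)_{i\le N}$. This construction is a special case of the universality principle of \cite{babecki}.

Normalize $\one^Tp=1$, and put $\Gamma=\frac1N\sum_iw_iw_i^T$ and $M=\sum_ip_iw_iw_i^T$. The \emph{energy} of $s$ on a set of nodes is the sum of $p_i(w_i^Ts)^2$ over that set. By definition, $\theta=\theta(p)$ is the largest number such that
\[
\sum_ip_i(1,w_i)(1,w_i)^T\succeq\theta\diag(1,\Gamma).
\]
We use three facts.
\begin{itemize}
\item[(F1)] $M\succeq\theta\Gamma$. If $p$ gives equal mass to opposite labels and $M\succeq t\Gamma$, then $\theta\ge\min\{1,t\}$.
\item[(F2)] $\tau_i\le p_i(1+w_i^T\Gamma^{-1}w_i)/\theta$, with equality for uniform sampling.
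\item[(F3)] The total leverage of a set of nodes is at most the rank of their rows. It is at least $rt$ if the set carries a fraction at least $t$ of the energy of every $s$ in some $r$-dimensional subspace.
\end{itemize}
The first two follow from the displayed inequality. For the third, the total leverage is the sum of the generalized eigenvalues of the set's contribution to $H(p)$, relative to $H(p)$. These lie in $[0,1]$, and the min-max principle applies.

\subsection{Short Cancellations}

\begin{lemma}\label{lem:cert}
Fix $\delta\in(0,1/10)$. Given a 3-CNF formula, one can compute a polynomially bounded power of four $m$, at least the length of the formula, with the following property. Let $m'$ be the least perfect square with $m'\ge(1+\delta)m$, and let $1\le k\le m$. A randomized polynomial-time algorithm produces pairs $(c_j,v_j)\in\{e_1,\dots,e_k\}\times\mathbb Z^{m'}$, with polynomially bounded entries, such that:
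\begin{enumerate}
\item If the formula is satisfiable, then for each $l\le k$ there is a nonempty set $\mathcal S_l$ of at most $m^\delta$ indices with $c_j=e_l$ on $\mathcal S_l$ and $\sum_{j\in\mathcal S_l}v_j=0$.
\item If it is unsatisfiable, then with probability at least $0.99$,
\begin{equation}\label{sound}
\Big\|\sum_jx_jc_j\Big\|\le\Big\|\sum_jx_jv_j\Big\|
\quad\text{for all real $x$ with at most $m$ nonzero entries.}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{pf}See Appendix E.\end{pf}

For long formulas, $m'\le(1+2\delta)m$. A design need not be sparse, so we must convert (\ref{sound}) into a statement about arbitrary weights.

\begin{lemma}\label{lem:test}
Assume (\ref{sound}). Let $\xi_j\ge0$, and let $\kappa$ be the $m$-th largest eigenvalue of $\sum_j\xi_jv_jv_j^T$. For each $l\le k$ there is $y\in\R^{m'}$ such that
\[
\|y\|\le1,\qquad\sum_j\xi_j\,(c_j^Te_l+v_j^Ty)^2\le4m'^2\kappa.
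\]
\end{lemma}
\begin{pf}
We use the following result of \cite{drvw}. Every matrix has a set of at most $r$ columns such that projection onto their span has squared Frobenius error at most $r+1$ times that of the best rank-$r$ approximation. Apply it to the columns $\sqrt{\xi_j}v_j$ with $r=m-1$. We obtain a set $\mathcal S$ and residuals $r_j$ with $\sum_j\|r_j\|^2\le m'^2\kappa$.

By (\ref{sound}), the assignment $v_i\mapsto-c_i^Te_l$, $i\in\mathcal S$, extends to a linear functional of norm at most one on the span of these vectors. Let $y$ represent it. Write $r_j=\sum_ix_iv_i$, where $x$ is $\sqrt{\xi_j}e_j$ minus a vector supported on $\mathcal S$. Since $c_i^Te_l+v_i^Ty=0$ on $\mathcal S$,
\[
\sqrt{\xi_j}\,(c_j^Te_l+v_j^Ty)=e_l^T\sum_ix_ic_i+y^Tr_j.
\]
The vector $x$ has at most $m$ nonzero entries, so the right side has modulus at most $2\|r_j\|$. Square and sum over $j$.
\end{pf}

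\section{Proof of Theorem 3}

Apply Lemma~\ref{lem:cert} with $\delta=\eps/15$ and $k=1$. The labels lie in $\R\oplus\R^{m'}$, so $K=m'+2$. We list:
\begin{itemize}
\item the quiet vectors $(0,2\sqrt{m'}e_a)$, $a\le m'$;
\item the noisy \emph{certificate} vectors $2(1,Rv_j)$;
\item $n_0$ copies of each noisy \emph{background} vector $(1,\pm\sqrt{m'}e_a)$, $a\le m'$.
\end{itemize}
The background nodes form $\mathcal Z$. The polynomial integer $R$ is chosen below. The average outer product of the background vectors is $I$. Once $R$ is fixed, a polynomial $n_0$ therefore ensures $\|\Gamma-I\|\le\delta$.

\emph{Satisfiable formulas.} Spread mass $1/2$ uniformly over the quiet nodes, and mass $1/2$ uniformly over the certificate nodes of $\mathcal S_1$. The cross terms cancel because $\sum_{\mathcal S_1}v_j=0$. Hence $M\succeq2I\succeq\Gamma$, and $\theta=1$ by (F1). At most $2m^\delta$ noisy nodes are used. By (F3) and (\ref{twolevel}), $f(p)\le K+2m^\delta K^{1-\eps}\le(1+\eps)K$.

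\emph{Unsatisfiable formulas.} Assume (\ref{sound}), and fix a design. Let $\xi_j$ be the mass on the $j$-th pair of certificate nodes, and let $\kappa$ be as in Lemma~\ref{lem:test}. Since $f(p)\ge\rho\ell(p)$, it suffices to prove $\ell(p)\ge(1-15\delta)K$.

Suppose first that $R^2\kappa\ge m'/\delta$. On an $m$-dimensional space of vectors $(0,y)$, the certificate energy is at least $4m'\|y\|^2/\delta$. The quiet energy is at most $4m'\|y\|^2$. By (F3), $\ell(p)\ge m/(1+\delta)\ge(1-4\delta)K$.

Suppose now that $R^2\kappa<m'/\delta$. Take $y$ from Lemma~\ref{lem:test}, and test (F1) on $(1,y/R)$. Writing $p(\mathcal Z)$ for the background mass, we get
\[
(1-\delta)\theta\le\frac{4m'}{R^2}+\frac{16m'^3}{\delta R^2}
+p(\mathcal Z)\Big(1+\frac{\sqrt{m'}}R\Big)^2.
\]
Choose $R$ so that the right side is at most $p(\mathcal Z)+\min\{\delta,K^{-C}/4\}$. If $p(\mathcal Z)=0$, then $\theta<K^{-C}$, and there is nothing to prove. If $\theta\ge1-\delta$, then $p(\mathcal Z)\ge1-3\delta$. By (F2), the quiet nodes then have total leverage at most
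\[
\frac{3\delta(1+4m')}{(1-\delta)^2}\le15\delta K.
\]
The leverages sum to $K$, which completes the proof.

\section{Proof of Theorem 4}

Put $\delta=\eps/(20\rho)$, and apply Lemma~\ref{lem:cert} with $k=\lceil m^{2/3}\rceil$.

\subsection{The Background Frame}

We use a standard family of mutually unbiased bases, cf.\ \cite{ccks}. Index the coordinates of $\R^m$ by pairs $(u,v)$ in the field with $\sqrt m$ elements, and let ${\rm tr}$ be the trace to $\F_2$. Consider the vectors with entries
\[
(-1)^{{\rm tr}(\alpha uv+\beta u+\beta'v)}.
\]
For fixed $\alpha$ they form an orthogonal basis. Summing first over $v$ shows that vectors with different $\alpha$ have inner product $\pm\sqrt m$. Take $c$ values of $\alpha$, where $c$ is a large constant depending on $\delta$. This gives $z_1,\dots,z_{cm}\in\{\pm1\}^m$ with
\begin{equation}\label{mub}
\frac1{cm}\sum_iz_iz_i^T=I,\qquad(z_i^Tz_j)^2\le m\quad(i\ne j).
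\end{equation}
Let $G$ be a $cm\times k$ matrix of independent uniform signs, with rows $g_i^T$. For nonnegative weights $x_i$ and $b_a$ of total mass at most one, define a positive semidefinite matrix $\Omega$ by
\begin{equation}\label{omega}
h^T\Omega h=\min_{y\in\R^m}\Big\{\sum_{i\le cm}x_i(h_i-z_i^Ty)^2+m\sum_{a\le m}b_ay_a^2\Big\}.
\end{equation}
Also put $\psi(x)=\sum_ix_i/(1+mx_i)$.

\begin{lemma}\label{lem:frame}
With probability tending to one as $m\to\infty$, the average outer product of the vectors $(g_i,z_i)$ is within $\delta/2$ of $I$ in operator norm, and
\begin{equation}\label{frame}
\frac1k\Tr(G^T\Omega G)\le\psi(x)+\delta
\quad\text{simultaneously for all weights }(x,b).
\end{equation}
\end{lemma}
\begin{pf}
We have $\|G^TG/(cm)-I\|=O(\sqrt{k/(cm)})$ with probability tending to one, by the covariance bound for independent isotropic sub-Gaussian rows \cite[Theorem 4.6.1]{vershynin}. For unit vectors $s,s'$, the sum $\sum_i(z_i^Ts)(g_i^Ts')$ is a combination of independent signs whose squared coefficients sum to $cm$. Hoeffding's inequality and $1/4$-nets of the two spheres bound the averaged cross block by $O(\sqrt{(m+k)/(cm)})$. The first claim follows for large $c$.

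For (\ref{frame}), we first prove two deterministic bounds. Take $h=e_i$ and $y=tz_i/m$ in (\ref{omega}). By (\ref{mub}), $\Omega_{ii}\le x_i(1-t)^2+t^2/m$. Minimizing over $t$ and summing gives
\[
\Tr\Omega\le\psi(x)\le1.
\]
Next let $\|h\|=1$, and take $y=\frac1m\sum h_iz_i$, summing over the indices with $|h_i|>m^{-1/4}$. The absolute values of these entries sum to at most $m^{1/4}$. Hence $|h_i-z_i^Ty|\le2m^{-1/4}$ for every $i$, and $\sqrt m|y_a|\le m^{-1/4}$ for every $a$. It follows that
\[
\|\Omega\|\le4/\sqrt m.
\]

Put $\delta'=\delta/4$ and $t=\delta'\sqrt m/16$. For a vector $g$ of independent signs, write $\exp(tg^T\Omega g)$ as a Gaussian average of exponentials linear in $g$. The bound $\cosh u\le e^{u^2/2}$ gives
\[
\E\exp(tg^T\Omega g)\le\det(I-2t\Omega)^{-1/2}\le\exp\big(t(1+\delta')\Tr\Omega\big).
\]
The columns of $G$ are independent. For fixed weights, the probability that $\frac1k\Tr(G^T\Omega G)>\psi(x)+2\delta'$ is therefore at most $\exp(-\delta'^2k\sqrt m/16)$.

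Consider the weights that are multiples of $\delta'/((c+1)m)$. There are $\exp(O(m\log m))$ choices, whereas $k\sqrt m\ge m^{7/6}$. A union bound covers all of them. Given arbitrary weights, multiply them by $1-\delta'$ and round up to this grid. The total mass remains at most one, and $\psi$ grows by at most $\delta'$. Since $\Omega$ is monotone and homogeneous in the weights,
\[
(1-\delta')\,\frac1k\Tr(G^T\Omega G)\le\psi(x)+3\delta'.
\]
Taking $y=0$ in (\ref{omega}) shows that $\frac1k\Tr(G^T\Omega G)\le1$. This proves (\ref{frame}).
\end{pf}

\subsection{The Instance}

Assume the conclusions of Lemma~\ref{lem:frame}. The labels lie in $\R^k\oplus\R^m\oplus\R^{m'}$, so $2m\le K\le(2+3\delta)m$. Choose polynomial integers $R_0,R$ with $R_0^2\ge k/\delta$ and $(1+4m'^2/\delta)/R^2\le\delta$. We list:
\begin{itemize}
\item quiet vectors of the first kind, $(0,\sqrt m\,e_a,0)$, $a\le m$;
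\item $n_1$ copies of each quiet vector of the second kind, $(0,0,e_a)$, $a\le m'$;
\item the noisy certificate vectors $R_0(c_j,0,Rv_j)$;
\item $n_0$ copies of each noisy background vector $(g_i,z_i,0)$.
\end{itemize}
Choose a polynomial $n_1$ much larger than $1/\delta$ times the total squared norm of the unrepeated vectors. Then choose a polynomial $n_0$ much larger than $m'n_1/\delta$. With $\gamma=2n_1/N\le\delta/m'$, we obtain
\[
(1-\delta)\Gamma_0\preceq\Gamma\preceq(1+\delta)\Gamma_0,
\qquad\Gamma_0=\diag(I_{k+m},\gamma I_{m'}).
\]

\emph{Uniform sampling.} By (F2), the quiet nodes of the first kind have total leverage at most $2m(1+2m)/N\le1$. By (F2) and (F3), those of the second kind have total leverage between $m'/(1+\delta)\ge m$ and $m'+1$. Hence $m\le\ell(\one)\le(1+3\delta)m$, and
\begin{equation}\label{unif}
(\rho+1)m\le\Phi(\one)\le(1+3\delta)(\rho+1)m.
\end{equation}

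\emph{Satisfiable formulas.} Spread masses $1-2\delta$ and $\delta$ uniformly over the quiet nodes of the first and second kind, respectively. For each $l$, spread mass $\delta/k$ uniformly over the certificate nodes of $\mathcal S_l$. The cross terms cancel, so $M\succeq(1-2\delta)\Gamma_0$ and $\theta\ge1-3\delta$. Moreover, $\ell(p)\le2km^\delta=o(m)$. Thus $\Phi(p)\le(2+4\delta)m/(1-3\delta)$, and part 1 follows from (\ref{unif}).

\emph{Unsatisfiable formulas.} Assume (\ref{sound}). We claim that every design satisfies
\begin{equation}\label{line}
\ell(p)\ge(\theta-3\delta)\,m.
\end{equation}
Define $\xi_j$ and $\kappa$ as in Appendix C. If $R_0^2R^2\kappa\ge1/\delta$, apply (F3) to an $m$-dimensional space of vectors $(0,0,y)$. This gives $\ell(p)\ge m/(1+\delta)$, which implies (\ref{line}) because $\theta\le1$.

Otherwise, let $x_i$ be the total mass on the labels $\pm(g_i,z_i,0)$, and let $b_a$ be the mass on $\pm(0,\sqrt m\,e_a,0)$. For each $l\le k$, let $y_l$ attain the minimum in (\ref{omega}) for $h=Ge_l$, and take $y_l'$ from Lemma~\ref{lem:test}. Test (F1) on $(e_l,-y_l,y_l'/R)$ and average over $l$. We obtain
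\[
(1-\delta)\theta\le\frac1k\Tr(G^T\Omega G)+\frac1{R^2}+\frac{4m'^2}{\delta R^2}\le\psi(x)+2\delta.
\]
On the other hand, the vector $(0,z_i,0)$ has energy $x_im^2$ on the nodes labeled $\pm(g_i,z_i,0)$. By (\ref{mub}), it has energy at most $m$ on all other nodes together. By (F3), the former nodes have total leverage at least $mx_i/(1+mx_i)$. Summing gives $\ell(p)\ge m\psi(x)$, which proves (\ref{line}).

If $\theta\le1/\rho$, then $\Phi(p)\ge\rho K\ge\Phi(\one)$ by (\ref{range}). If $\theta>1/\rho$, then (\ref{twolevel}) and (\ref{line}) give
\[
\Phi(p)\ge2m+(\rho-1)(1-3\delta\rho)m\ge(1-3\delta\rho)(\rho+1)m.
\]
By (\ref{unif}), this exceeds $(1-\eps)\Phi(\one)$.

\section{Proof of Lemma 1}

Apart from $\delta,m,m',k,c_j,v_j$, the notation of this appendix is local. A \emph{measure} is a real, possibly signed, function on a finite set. Its \emph{atoms} are the points where it is nonzero. Its image under a map is obtained by summing over fibers. For measures, $\|\cdot\|$ is the $\ell_1$ norm, and distances and deleted mass refer to this norm. We also use
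\[
\|\omega\|_{(c)}=\sum_x\min\{|\omega(x)|,c\},\qquad0<c\le\infty.
\]
Both quantities satisfy the triangle inequality and do not increase under taking images.

\subsection{Maps That Preserve Sparse Measures}

Let $q$ be prime, and identify $\F_q^D$ with the polynomials of degree less than $D$. For $j\in\F_q$, let $T_j$ be the $d\times D$ matrix of the map $g\mapsto(g(j),g'(j),\dots,g^{(d-1)}(j))$. Given an integer $W$, we assume
\begin{equation}\label{param}
d+3\le D,\qquad\zeta:=\frac{D^2\Delta}q\le\frac1{144D},
\qquad\text{where }\Delta=(d+1)(qW)^{1/(d+1)}.
\end{equation}
We write $T_j\omega$ and $\omega T_j^T$ for the images of a measure on matrices under left and right multiplication. Expectations over $j$ are uniform.

\begin{lemma}\label{lem:hash}
Let $\omega$ be a measure on $\F_q^{D\times t}$, $t\le D$, with at most $W$ atoms. For each $j$, one can delete atoms so that $T_j$ is injective on the rest, with average deleted mass at most $\zeta\|\omega\|$. Moreover,
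\begin{equation}\label{rip}
\E_j\|T_j\omega\|_{(c)}\ge\tfrac12\|\omega\|_{(c)}\qquad(0<c\le\infty).
\end{equation}
The transposed statements hold for right multiplication.
\end{lemma}
\begin{pf}
We first recall the expansion argument of \cite{kt}. Let $\mathcal S$ be a nonempty set of at most $W$ polynomials, and let $\mathcal N=\{(j,T_jg):j\in\F_q,\ g\in\mathcal S\}$. Counting monomials gives a nonzero polynomial $Q_0(Y,Z_0,\dots,Z_{d-1})$ of degree at most $\Delta$ that vanishes on $\mathcal N$. Write $Q[g]=Q(Y,g,g',\dots,g^{(d-1)})$. Since $D\Delta<q$, we have $Q_0[g]\equiv0$ for all $g\in\mathcal S$.

Obtain $Q_{r+1}$ by differentiating $Q_r$ in the highest $Z$ variable that it contains. These polynomials are nonzero because $\Delta<q$, and the last one involves only $Y$. Thus each $g\in\mathcal S$ has a first index $r$ with $Q_{r+1}[g]\not\equiv0$. Assign to $g$ the points $(j,T_jg)$ at which $Q_{r+1}$ is nonzero. There are at least $q-D\Delta$ of them.

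An assigned point determines $r$, since $Q_{r+1}$ is the first polynomial that is nonzero there. It also determines $g$. Indeed, repeated differentiation of $Q_r[g]\equiv0$ expresses each further derivative of $g$ at $j$ in terms of lower ones, and $\deg g<q$. No point is therefore assigned twice, and
\[
\E_j|T_j\mathcal S|\ge(1-D\Delta/q)|\mathcal S|.
\]

For $t=1$, keep an atom of largest modulus in each fiber. Integrating the last inequality over the level sets of $|\omega|$ bounds the average deleted mass by $(D\Delta/q)\|\omega\|$. For general $t$, apply this rule to the marginal of $|\omega|$ on each column, separately for each value of the preceding columns. Keep a matrix only if all its columns are kept. Two retained matrices have different images in the first column in which they differ. The average deleted mass is at most $t(D\Delta/q)\|\omega\|\le\zeta\|\omega\|$.

Finally, apply the deletion statement to $\min\{|\omega|,c\}$. As in \cite{berinde}, the triangle inequality gives (\ref{rip}) with the factor $1-2\zeta\ge1/2$.
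\end{pf}

\subsection{Joining Local Measures}

For a matrix $X\in\F_q^{D\times D}$ with rows $X_r$, consider the partial views $T_iX$, $(T_iX,X_r)$, and $XT_j^T$. Let $\alpha_i$, $\beta_{ir}$, and $\nu_j$ be measures on matrices of these three shapes. Call the family \emph{$\eta$-consistent} if, for all $i,j,r$:
\begin{itemize}
\item the first marginal of $\beta_{ir}$ is within $\eta$ of $\alpha_i$;
\item $\beta_{ir}T_j^T$ is within $\eta$ of the image of $\nu_j$ under $Y\mapsto(T_iY,Y_r)$.
\end{itemize}
The views of any single measure on $\F_q^{D\times D}$ are $0$-consistent.

\begin{lemma}\label{lem:join}
Let $\eta>0$ and $5L\le W$. If each measure in an $\eta$-consistent family has at most $L$ atoms, there is a measure $\chi$ on $\F_q^{D\times D}$ with at most $2L$ atoms such that
\[
{\rm err}(\chi):=\E_j\|\nu_j-\chi T_j^T\|\le145D\eta.
\]
\end{lemma}
\begin{pf}
\emph{Step 1.} Consider any $\eta$-consistent family with at most $W$ atoms per measure. Put $\bar\nu=\E_j\|\nu_j\|$ and $h=\zeta\bar\nu+\eta$. We construct a measure with error at most $24Dh$ and with no more atoms than some $\alpha_i$.

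By Lemma~\ref{lem:hash}, we can fix $i$ such that $T_i$ becomes injective on $\nu_j$ after deleting mass at most $h$, on average over $j$. Consistency and (\ref{rip}) give $\|\beta_{ir}\|\le2(\bar\nu+\eta)$ and $\|\alpha_i\|\le2\bar\nu+3\eta$. For each of these measures, right multiplication by $T_j^T$ therefore becomes injective after deleting average mass at most $2h$.

Fix $r$. Choose $j$ for which the deletions from $\nu_j$ and $\beta_{ir}$ total at most $3h$. After deletion, the two images in the second consistency condition are within $4h$. The image of $\nu_j$ now has at most one atom over each first component, and $\beta_{ir}$ maps injectively. Delete also the atoms of $\beta_{ir}$ that map outside the support of the image of $\nu_j$. Their mass is at most $4h$.

Two surviving atoms of $\beta_{ir}$ with the same first component would have the same image, which is impossible. Thus there is at most one survivor $(a,X_r^a)$ for each $a$. Put $X_r^a=0$ if there is none. The surviving measure is within $7h$ of $\beta_{ir}$, and its first marginal is within $8h$ of $\alpha_i$. Consequently, $\beta_{ir}$ is within $15h$ of the image of $\alpha_i$ under $a\mapsto(a,X_r^a)$.

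Do this for every $r$, and let $\chi$ be the image of $\alpha_i$ under $a\mapsto X^a$. For each $j$, compare the images of the original $\nu_j$ and $\alpha_i$ under
\[
Y\mapsto(T_iY,Y)\qquad\text{and}\qquad a\mapsto(aT_j^T,X^aT_j^T),
\]
respectively. For each $r$, their marginals on the first component together with row $r$ of the second are within $16h$. After deletions of average total mass at most $3h$, both images have at most one atom over each first component. For two such measures, the distance is at most the sum of the $D$ marginal distances, because distinct atoms over the same first component differ in some row. Hence
\[
{\rm err}(\chi)\le3h+D(16h+3h)\le24Dh.
\]

\emph{Step 2.} We correct and prune repeatedly, as in sparse recovery \cite{cosamp}. Let $\chi$ have at most $2L$ atoms. Subtract its views from the given family. The result is $\eta$-consistent, with at most $3L$ atoms per measure. Adding the correction from Step 1 gives $\chi'$ with at most $5L$ atoms and
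\[
{\rm err}(\chi')\le24D\big(\zeta\,{\rm err}(\chi)+\eta\big).
\]
If $\chi'$ has more than $2L$ atoms, keep the $2L$ largest. Let $c$ be the smallest retained modulus, and let $u$ be the discarded mass. By (\ref{rip}),
\[
\tfrac12(2Lc+u)\le\E_j\|\chi'T_j^T\|_{(c)}\le Lc+{\rm err}(\chi').
\]
Thus $u\le2\,{\rm err}(\chi')$. By (\ref{param}), the pruned measure has error at most $\frac12{\rm err}(\chi)+72D\eta$. Starting from zero, finitely many rounds give the claim.
\end{pf}

\subsection{Reducing the Width of a Constraint System}

A \emph{word} is an element of $\{0,\dots,W-1\}$. A \emph{system of width $b$} is a multigraph in which each vertex holds $b$ words. Each edge has $b$ auxiliary words and at most $b$ \emph{gates}. A gate is a predicate, given by its table, on three of the $3b$ words of the edge and its endpoints. The system is satisfiable if some assignment satisfies all gates.

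An \emph{$(L,\eta)$-solution} gives each edge a measure, with at most $L$ atoms, on the assignments of its $3b$ words that satisfy its gates. The values of each measure must sum to within $\eta$ of $1$. Whenever two edges share a vertex, their marginals there must be within $\eta$.

\begin{lemma}\label{lem:width}
Let $b$ exceed a suitable absolute constant, and let $W\ge16b^{16}$. A system of width $b$ can be transformed, in time polynomial in its size and $W$, into one of width $\lceil b^{4/5}\rceil$ such that:
\begin{enumerate}
\item the number of edges grows by a factor at most $64\,b^{17}W^{4b^{-1/10}}$;
\item if the old system is satisfiable, so is the new one;
\item for $\eta>0$ and $5L\le W$, an $(L,\eta)$-solution of the new system yields a $(2L,b^2\eta)$-solution of the old one.
\end{enumerate}
\end{lemma}
\begin{pf}
Take $d=\lceil b^{1/10}\rceil$, $D=3\lceil\sqrt{bd}\rceil$, and a prime $q$ between $b^8W^{2/d}$ and $4b^8W^{2/d}$. For large $b$, we have $q\le W$ and $(qW)^{1/(d+1)}\le q^{3/4}$. Since $D^3(d+1)=O(b^{7/4})$ and $q^{1/4}\ge b^2$, condition (\ref{param}) holds.

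Write each word with $d$ digits in base $q$. Arrange a string of $b$ words in a $(D/3)\times D$ matrix, keeping each word inside one row. Conversely, decode any such matrix by reading each group of digits modulo $W$. The three strings of an old edge then form a matrix $X\in\F_q^{D\times D}$. A gate $g$ depends on at most three rows, which we denote by $X_g$.

For each old edge, create vertices intended to hold the views
\[
T_iX,\qquad(T_iX,X_r),\qquad(T_iX,X_g),\qquad XT_j^T,
\]
for all $i,j,r,g$. For each old vertex, with matrix $V$, create vertices intended to hold $VT_j^T$. Each field element occupies one word, read modulo $q$, and unused words are ignored. The new edges make the following checks.
\begin{itemize}
\item The first component of $(T_iX,X_r)$ equals the view $T_iX$.
\item The view $(T_iX,X_r)$, multiplied by $T_j^T$, equals $(T_iY,Y_r)$, where $Y$ is the view $XT_j^T$.
\item The same identity holds for $(T_iX,X_g)$, and the rows $X_g$ satisfy $g$.
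\item For each endpoint, the corresponding block of $XT_j^T$ equals the view $VT_j^T$.
\end{itemize}
Each check needs $O(d^2D)=O(b^{3/4})$ words and gates, with partial sums stored in auxiliary words. There are at most $4bq^2$ new edges per old edge. This proves parts 1 and 2.

Given an $(L,\eta)$-solution, assign to each new vertex the marginal of one incident edge. Each checked identity then holds, for the corresponding image measures, within $2\eta$. For each old edge, Lemma~\ref{lem:join} gives a measure $\chi$ with at most $2L$ atoms and ${\rm err}(\chi)=O(D\eta)$. In particular, its values sum to $1+O(D\eta)$.

Fix a gate $g$ and an index $i$. Let $\omega$ be the difference between the measure at the vertex $(T_iX,X_g)$ and the corresponding view of $\chi$. It has at most $3L$ atoms, and $\E_j\|\omega T_j^T\|=O(D\eta)$. By (\ref{rip}), $\|\omega\|=O(D\eta)$. The vertex measure is supported on views that satisfy $g$. If $\chi_g$ is the restriction of $\chi$ to matrices violating $g$, it follows that $\|T_i\chi_g\|=O(D\eta)$ for every $i$. Another application of (\ref{rip}) gives $\|\chi_g\|=O(D\eta)$. Deleting all violating atoms therefore costs $O(bD\eta)$.

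Finally, consider two old edges sharing a vertex, before these deletions. The difference of their block marginals has at most $4L$ atoms. By the last check, its images under $T_j^T$ have average norm $O(D\eta)$. By (\ref{rip}), the difference itself has norm $O(D\eta)$. Deleting the violating atoms and decoding gives a $(2L,O(bD\eta))$-solution. Since $bD=o(b^2)$, part 3 follows.
\end{pf}

\subsection{Completion of the Proof}

A formula of length $n$ is a system of width $n$ with one edge, where words are read modulo $2$ and the gates are the clauses. Let $m$ be the least power of four above $n^{c_0}$, for a large constant $c_0$, and put $W=nm$. Apply Lemma~\ref{lem:width} until the width is at most a large constant $b_*$.

The widths $b_t>b_*$ at which the lemma is applied satisfy $b_{t+1}\le b_t^{9/10}$. Hence there are $O(\log\log n)$ rounds, and
\[
\sum_t\log b_t=O(\log n),\qquad\sum_tb_t^{-1/10}\le2b_*^{-1/10}\le\delta/8,
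\]
where the implied constants are absolute. The final system thus has $s\le n^{O(1)}W^{\delta/2}\le m^\delta$ edges, if $c_0$ is large enough.

Put $\eta_0=\frac12\prod_tb_t^{-2}$, which is inverse polynomial. Suppose that the final system has an $(m,\eta_0)$-solution. Going back through the rounds multiplies the number of atoms by $(\log n)^{O(1)}\le n/5$, so Lemma~\ref{lem:width} applies each time. We obtain a measure on satisfying assignments of the formula whose values sum to at least $1/2$. The formula is therefore satisfiable.

Introduce one real unknown for each edge of the final system and each assignment satisfying its gates. There are at most $sW^{3b_*}$ unknowns. Let $Ax=0$ express equality of marginals at shared vertices, and equality of the sums of any two edge measures. The matrix $A$ has polynomial size and entries in $\{0,\pm1\}$.

A satisfying assignment gives a zero-one solution with exactly $s$ ones. If the formula is unsatisfiable, every $m$-sparse $x$ with $\one^Tx=s$ has $\|Ax\|_1>\eta_0$, since otherwise it would be an $(m,\eta_0)$-solution. By homogeneity, after multiplying $A$ by a polynomial integer,
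\[
|\one^Tx|\le\|Ax\|_2\quad\text{for all $m$-sparse }x.
\]
Take the direct sum of $k$ copies of $A$. Denote its columns by $a_1,\dots,a_J\in\mathbb Z^{m_0}$, and put $c_j=e_l$ for columns in the $l$-th copy. The pairs $(c_j,a_j)$ have both required properties, but in dimension $m_0$.

To reduce the dimension, put $v_j=Ba_j$, where $B$ is an $m'\times m_0$ matrix with independent entries uniform on $\{-Z,\dots,Z\}$. Cancellations are preserved. It remains to ensure that $\|By\|\ge\|y\|$ on the span of any $m$ of the columns.

A unit vector $y$ has a coordinate of modulus at least $m_0^{-1/2}$. Conditioning on the other columns of $B$ gives
\[
\Pr(\|By\|\le2)\le(3\sqrt{m_0}/Z)^{m'}.
\]
Also, $\|B\|\le\Lambda:=Z\sqrt{m'm_0}$. The unit sphere of each span has a $1/\Lambda$-net with at most $(3\Lambda)^m$ points. If $\|By\|>2$ on the net, then $\|By\|\ge1$ on the sphere. Since $(1+\delta)m\le m'\le2m$, the probability of failure is at most
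\[
J^m(3\Lambda)^m\Big(\frac{3\sqrt{m_0}}Z\Big)^{m'}
\le\big(27Jm_0\sqrt{m'm_0}\;Z^{-\delta}\big)^m.
\]
A polynomial $Z$ makes this smaller than $0.01$, which proves Lemma~\ref{lem:cert}.

\end{document}
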